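# Self-Stabilization of Stochastic Algorithms for Systemic Shortfall Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal allocation of a multivariate shortfall risk measure can be estimated by a Robbins–Monro algorithm that updates the allocation together with a Lagrange multiplier. The usual loss functions grow too fast for the classical convergence theory, so this algorithm has been confined to a box containing the unknown solution. We ask whether it needs to be confined at all. We prove that, with no box, truncation or clipping, it converges almost surely for loss functions of *arbitrary* growth, provided that the acceptance set lies within a bounded distance of its recession cone. For two institutions, this geometric condition is also necessary. For general acceptance sets, losses of polynomial growth $q$ and steps $c/n^\gamma$, the algorithm converges if $q(1-\gamma)<1$ and can diverge almost surely if $q(1-\gamma)>1$. In particular, the standard exponential and quadratic losses need no box for any $\gamma\in(\frac12,1]$.

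## Introduction

Shortfall risk measures were introduced by Föllmer and Schied (2002) and extended to systems of financial institutions by Armenti, Crépey, Drapeau and Papapantoleon (2018). Given a loss vector $X$ and a loss function $l$, the multivariate shortfall risk measure (MSRM) is the least total capital $\sum m_k$ such that $E[l(X-m)]\le0$. The minimizer $m^*$ specifies how this capital is shared among the institutions.

Dunkel and Weber (2010) estimated univariate shortfall risk by a projected Robbins–Monro (RM) algorithm. Kaakaï, Matoussi and Tamtalini (2022) treated the multivariate case, in which $m^*$ is estimated jointly with a Lagrange multiplier $\lambda^*$. They proved consistency and asymptotic normality when the iterates are projected on a box containing $(m^*,\lambda^*)$ in its interior. Their method has since served as a benchmark for the Fourier methods of Ben Hammouda and Nguyen (2026).

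The box is there because the classical theory requires the increments to grow at most linearly in the iterate. This condition goes back to Blum (1954) and Gladyshev (1965). Alacaoglu, Malitsky and Wright (2025) identify it as the weakest of the usual variance assumptions, and use it for min-max problems. The stability criterion of Borkar and Meyn (2000) requires a Lipschitz mean field. Madavan and Bose (2021) dispense with a bound on the multiplier, but they modify the dual update and assume bounded subgradients. These hypotheses exclude both the exponential and the quadratic losses used for MSRM.

Under faster growth, the established remedies change the algorithm. They include expanding truncations (Chen and Zhu, 1986), rescaled increments (Lemaire and Pagès, 2010) and proximal steps (Asi and Duchi, 2019). Some remedy is needed in general: gradient descent on $x^4$ with steps $c/n^\gamma$ explodes from every sufficiently distant starting point.

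We ask whether the MSRM algorithm needs any such remedy, if one keeps only the sign constraint on the multiplier. Since $l$ is increasing, a large increment can only *add* capital. Capital is withdrawn at speed at most one, so an overshoot is not answered by a larger overshoot in the opposite direction. This does not settle the question. While one institution holds far too much capital, the multiplier can vanish and the others can be drained, which may prepare a larger overshoot in another coordinate.

We show that the outcome depends on the shape of the acceptance set. If this set lies within a bounded distance of its recession cone, the algorithm converges however fast $l$ grows. For two institutions, a smooth strictly convex loss function without this property can always be steepened so that the iterates become unbounded, while the risk problem stays the same. For arbitrary shapes and steps $c/n^\gamma$, the critical degree of growth of $l$ is $1/(1-\gamma)$. This exceeds $2$, whereas the linear growth condition covers only Lipschitz losses. To our knowledge, these are the first convergence results for the unmodified recursion beyond linear growth.

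Section 1 recalls what we need about MSRM. Section 2 states and proves the four main theorems. Section 3 applies them to the standard loss functions, and the Appendix states two martingale results.

## 1 About Multivariate Shortfall Risk and Acceptance Sets

Inequalities between vectors, positive parts $x^+$ and absolute values $|x|$ are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)$.

**Definition 1.1.** A *loss function* is a map $l:\mathbb R^d\to\mathbb R$ such that:

- (A1) $l$ is nondecreasing;
- (A2) $l$ is convex and $\inf l<0$;
- (A3) $l(x)\ge\sum x_k-c_0$ for some constant $c_0$.

**Definition 1.2.** Let $X$ satisfy $E[l(a|X|)]<\infty$ for all $a>0$, and put $f(m)=E[l(X-m)]$. The *multivariate shortfall risk* of $X$ is
$$R(X)=\inf\Big\{\sum m_k:\ f(m)\le 0\Big\}.$$
A minimizer is called a *risk allocation*.

We work under the following assumption.

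**$(\mathcal A_l)$**

1. For every $m$, $l$ is a.s. differentiable at $X-m$.
2. $l$ is permutation invariant.
3. $f$ is strictly convex.
4. $E\|X\|^2<\infty$, and $E[l(X-m)^2]<\infty$ for every $m$.

The first three items are those of Kaakaï et al. (2022), and the fourth replaces their variance bound on the box. For $z=(m,\lambda)\in\mathbb R^d\times[0,\infty)$, set
$$H(X,z)=\big(\lambda\nabla l(X-m)-\mathbf 1,\ l(X-m)\big),\qquad h(z)=E[H(X,z)].$$

**Theorem 1.3** (Armenti et al., 2018, Theorem 3.4). *Under $(\mathcal A_l)$, risk allocations exist. They are the vectors $m^*$ such that $h(m^*,\lambda^*)=0$ for some $\lambda^*\ge0$.*

By strict convexity $z^*=(m^*,\lambda^*)$ is unique, and the equation forces $\lambda^*>0$. Monotonicity and convexity give $\nabla l\ge0$ and
$$\|\nabla l(x)\|\le \mathbf 1\cdot\nabla l(x)\le \frac{l(x+s'\mathbf 1)-l(x+s\mathbf 1)}{s'-s},\qquad 0\le s<s'.\tag{1.1}$$
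It follows that $E\|H(X,z)\|^2$ is locally bounded in $z$, and that $f$ is $C^1$ with $\nabla f(m)=-E[\nabla l(X-m)]$.

Up to a sign, the acceptance set of the position $X=0$ is $S=\{x:l(x)\le0\}$. Its *recession cone* is the closed convex cone
$$\mathcal C=\{u:\ S+u\subset S\}.$$
By (A1) and (A3), we have $-\mathbb R_+^d\subset\mathcal C\subset\{\sum u_k\le0\}$. By Theorems 8.6 and 8.7 of Rockafellar (1970),
$$l(x+u)\le l(x)\qquad\text{for all }x\in\mathbb R^d,\ u\in\mathcal C.\tag{1.2}$$

## 2 Stochastic Algorithms without a Bounding Box

Let $(X_n)$ be i.i.d. copies of $X$, and let $\mathcal F_n=\sigma(X_k,\,k\le n)$. From a point $Z_1\in\mathbb R^d\times[0,\infty)$, define $Z_n=(m_n,\lambda_n)$ by
$$
\begin{aligned}
m_{n+1}&=m_n+\gamma_n\big(\lambda_n\nabla l(X_{n+1}-m_n)-\mathbf 1\big),\\
\lambda_{n+1}&=\big(\lambda_n+\gamma_n\,l(X_{n+1}-m_n)\big)^+ .
\end{aligned}\tag{2.1}
$$
By independence, all these gradients exist almost surely. This is the algorithm of Kaakaï et al. (2022), with the box replaced by the whole domain of the Lagrangian.

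Throughout, the steps are deterministic, positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The main example is $\gamma_n=c/n^\gamma$ with $c>0$ and $\gamma\in(\frac12,1]$. Put $t_n=1+\sum_{k<n}\gamma_k$. Since $\gamma_nt_n\le\gamma_nt_N+\sum_{k\ge N}\gamma_k^2$ for $n\ge N$,
$$\gamma_nt_n\to0.\tag{2.2}$$

We shall use the notation
$$y_n=-m_n,\qquad x_n=X_{n+1}+y_n,\qquad l_n=l(x_n),\qquad p_n=\nabla l(x_n).$$
Because $p_n\ge0$, we have the comparison inequality
$$y_{n+1}\le y_n+\gamma_n(\mathbf 1-\mu p_n)\qquad\text{for every }\mu\in[0,\lambda_n].\tag{2.3}$$
Thus, to bound a nondecreasing function of $y_{n+1}$, we may replace the multiplier by any smaller one, chosen after seeing the sample. Both convergence proofs rest on this freedom.

### 2.1 Main Results

Our first assumption is geometric.

**$(\mathcal A_{\rm cone})$** There is $b\in\mathbb R$ such that $S\subset b\mathbf 1+\mathcal C$.

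Equivalently, $S$ lies within a bounded distance of $\mathcal C$. Such sets are called hyperbolic in convex geometry (see Goossens, 1986). The assumption holds whenever $S$ is bounded above, that is, when gains elsewhere cannot offset arbitrarily large losses of one institution. It also holds when $S$ is a translated cone.

**Theorem 2.1** (Convergence under arbitrary growth). *Assume $(\mathcal A_l)$ and $(\mathcal A_{\rm cone})$. Then, for every starting point and every step sequence, $Z_n\to z^*$ almost surely.*

**Theorem 2.2** (Necessity of the cone condition). *Let $d=2$ and fix a step sequence. Let $l^{(0)}$ be a differentiable, strictly convex, permutation invariant loss function for which $(\mathcal A_{\rm cone})$ fails. Then there is a loss function $l\ge l^{(0)}$ with the same three properties, equal to $l^{(0)}$ on $\{l^{(0)}\le0\}$, such that $(Z_n)$ is unbounded for $X=0$ and some starting point.*

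Without $(\mathcal A_{\rm cone})$, some restriction on growth is therefore needed. Let $q\ge2$.

**$(\mathcal A_q)$** There is $L>0$ such that $\|\nabla l(x)\|\le L(1+\|x^+\|)^{q-1}$ wherever $l$ is differentiable.

**Theorem 2.3** (Convergence under polynomial growth). *Assume $(\mathcal A_l)$, $(\mathcal A_q)$, $E\|X\|^{2q}<\infty$ and*
$$\gamma_nt_n^{q-1}(1+\|X_{n+1}\|)\to0\quad\text{a.s.}\tag{2.4}$$
*Then, for every starting point, $Z_n\to z^*$ almost surely. Condition (2.4) holds if $\gamma_n=c/n^\gamma$ with $q(1-\gamma)<1$ and $X$ has moments of all orders.*

**Theorem 2.4** (Sharpness of the exponent). *Let $\gamma_n=c/n^\gamma$ with $q(1-\gamma)>1$, and let $X$ be uniform on $[0,1]^2$. There is a loss function satisfying $(\mathcal A_l)$ and $(\mathcal A_q)$, and a nonempty open set of starting points, for which the estimated risk $m_{n,1}+m_{n,2}$ tends to $+\infty$ almost surely.*

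**Remark 2.5.**

1. In Theorem 2.2, $l$ and $l^{(0)}$ have the same acceptance set and the same $z^*$.
2. Theorems 2.1 and 2.3 use permutation invariance only through the existence of $z^*$.
3. Suppose that $Z_n\to z^*$ a.s., and let $K$ be a box with $z^*$ in its interior. Start the projected algorithm at time $N$ from the projection of $Z_N$, with the same samples. It then coincides forever with $(Z_n)$, with probability tending to one as $N\to\infty$. Hence any central limit theorem valid for the projected algorithm from arbitrary starting times, averaged or not, transfers to (2.1).
4. We do not decide the borderline case $q(1-\gamma)=1$, and we prove necessity of $(\mathcal A_{\rm cone})$ only for $d=2$.
5. The results are asymptotic. An overshoot of size $M$ is undone only after $t_n$ has increased by at least $M$, so a known box can still shorten the transient phase.

### 2.2 A convergence criterion

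Let $x_n^*=X_{n+1}-m^*$, $l_n^*=l(x_n^*)$ and $p_n^*=\nabla l(x_n^*)$. By convexity,
$$A_n=l_n^*-l_n+p_n\cdot(x_n-x_n^*)\quad\text{and}\quad B_n=l_n-l_n^*-p_n^*\cdot(x_n-x_n^*)$$
are nonnegative. Put $D_n=\lambda_nA_n+\lambda^*B_n$, $H_n=H(X_{n+1},Z_n)$, $H_n^*=H(X_{n+1},z^*)$ and $V_n=\|Z_n-z^*\|^2$.

Expanding gives $(Z_n-z^*)\cdot(H_n-H_n^*)=-D_n$. Taking the positive part does not increase the distance to $\lambda^*$, so
$$V_{n+1}\le V_n+2\gamma_n(Z_n-z^*)\cdot H_n^*-2\gamma_nD_n+\gamma_n^2\|H_n\|^2.\tag{2.5}$$
Evaluating the noise at the solution in this way is a standard device; see for instance Asi and Duchi (2019).

**Proposition 2.6.** *Assume $(\mathcal A_l)$, and let $\xi$ be a Borel function with $E[\xi(X)^2]<\infty$. Then $Z_n\to z^*$ almost surely on the event that*
$$\gamma_n\|H_n\|^2\le D_n+\gamma_n\,\xi(X_{n+1})^2(1+V_n)\tag{2.6}$$
*holds for all large $n$.*

*Proof.* We may assume that $\xi\ge\|H(\cdot,z^*)\|$. Then
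$$Q_n=V_n+2\gamma_n(Z_n-z^*)\cdot H_n^*+\gamma_n^2\xi(X_{n+1})^2(1+V_n)$$
is nonnegative. Fix $N$, and let $I_n$ be the indicator that (2.6) holds at all indices in $[N,n)$. It is $\mathcal F_n$-measurable, and (2.5) gives $I_{n+1}V_{n+1}\le I_nQ_n$ for $n\ge N$. Since $E[H_n^*\mid\mathcal F_n]=0$,
$$E[I_{n+1}V_{n+1}\mid\mathcal F_n]\le(1+C\gamma_n^2)I_nV_n+C\gamma_n^2.$$
By Theorem 4.1, $I_nV_n$ converges. As $N$ is arbitrary, $(Z_n)$ is a.s. bounded on the event in the statement.

We now work on the event that $(Z_n)$ is bounded, where $\sum\gamma_n^2E[\|H_n\|^2\mid\mathcal F_n]<\infty$. We have $E[B_n\mid\mathcal F_n]=\phi(m_n)$, where
$$\phi(m)=f(m)-f(m^*)-\nabla f(m^*)\cdot(m-m^*)$$
is continuous and positive away from $m^*$. Theorem 4.1, applied to (2.5), shows that $V_n$ converges and that $\sum\gamma_n\phi(m_n)<\infty$.

By Lemma 4.2, $\sum\gamma_n(H_n-h(Z_n))$ converges. Hence $\|m_k-m_n\|\le C(t_k-t_n)+o(1)$ as $n\to\infty$, uniformly in $k\ge n$, with a finite random $C$. If $\|m_n-m^*\|\ge2\epsilon$ for some large $n$, then $\|m_k-m^*\|\ge\epsilon$ as long as $t_k-t_n\le\epsilon/(2C)$. Since $\sum\gamma_k\phi(m_k)<\infty$, this happens for only finitely many $n$. Thus $m_n\to m^*$.

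Consequently $|\lambda_n-\lambda^*|$ converges. As $\lambda_{n+1}-\lambda_n\to0$, the sequence $\lambda_n$ has a limit $\lambda_\infty$. Finally, the series $\sum\gamma_n(-\lambda_n\nabla f(m_n)-\mathbf 1)$ converges, and the factor in parentheses tends to $(\lambda_\infty/\lambda^*-1)\mathbf 1$. Therefore $\lambda_\infty=\lambda^*$. ∎

### 2.3 Proof of Theorem 2.1

Define
$$\tau(x)=\min\{s\in\mathbb R:\ x-s\mathbf 1\in\mathcal C\},\qquad\rho(x)=\operatorname{dist}(x,\mathcal C).$$
The inclusions satisfied by $\mathcal C$ show that both functions are finite, nondecreasing and $1$-Lipschitz. Moreover, $\tau(x+s\mathbf 1)=\tau(x)+s$ and $\tau\le\rho\le\sqrt d\,\tau^+$.

**Lemma 2.7.** *There are $a,a'>0$ such that $l(x)\ge g(\tau(x))$ for all $x$, where $g(s)=a(s-b)^+-a'(b-s)^+$.*

*Proof.* Let $u=x-\tau(x)\mathbf 1\in\mathcal C$ and $\varphi(s)=l(u+s\mathbf 1)$. By (1.2), $\varphi(s)\le l(s\mathbf 1)$. By $(\mathcal A_{\rm cone})$, $\varphi(s)>0$ for $s>b$, so $\varphi(b)\ge0$. Choose $s_0<b$ with $l(s_0\mathbf 1)<0$. By convexity, the slopes of $\varphi$ to the right of $b$ are at least $a=-l(s_0\mathbf 1)/(b-s_0)$. Those to the left of $b$ are at most $a'=l((b+1)\mathbf 1)$. Hence $\varphi\ge g$, and we take $s=\tau(x)$. ∎

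**Proposition 2.8.** *The sequence $\rho_n=\rho(y_n)$ is almost surely bounded.*

*Proof.* Taking $\mu=0$ in (2.3) gives
$$\rho_{n+1}\le\rho_n+\sqrt d\,\gamma_n.\tag{2.7}$$
By (2.2), there is therefore a deterministic $n_0$ such that $8\sqrt d\,\gamma_n\rho_n\le1$ for $n\ge n_0$.

Choose $\kappa$ with $P(\|X\|\le\kappa)\ge\frac12$, and put $a_0=a/(2\sqrt d)$ and $\Lambda=3\sqrt d/a_0$. Then choose $\rho_*\ge1$ so large that
$$E\big[g(\rho_*/\sqrt d-\|X\|)\big]\ge1,\qquad g(s/\sqrt d-\kappa)-l((\kappa+1)\mathbf 1)\ge a_0s\quad\text{for }s\ge\rho_*.$$

*Step 1: far from the cone, the multiplier grows.* If $\rho_n\ge\rho_*$, Lemma 2.7 gives
$$\lambda_{n+1}\ge\lambda_n+\gamma_n\zeta_n,\qquad\zeta_n=g(\rho_*/\sqrt d-\|X_{n+1}\|).\tag{2.8}$$

*Step 2: a large multiplier stops the outward drift.* Suppose that $n\ge n_0$, $\rho_n\ge\rho_*$, $\lambda_n\ge\Lambda$ and $\|X_{n+1}\|\le\kappa$. Let $u$ be the projection of $y_n$ on $\mathcal C$, and let $\nu=y_n-u$. Convexity, (1.2) and Lemma 2.7 give
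$$p_n\cdot\nu\ge\mathbf 1\cdot p_n+l_n-l(X_{n+1}+u+\mathbf 1)\ge\|p_n\|+a_0\rho_n.$$
Thus $\mu=3\sqrt d\,\rho_n/(p_n\cdot\nu)$ satisfies $\mu\le\Lambda\le\lambda_n$ and $\mu\|p_n\|\le3\sqrt d\,\rho_n$, however large $p_n$ is. By (2.3),
$$\rho_{n+1}^2\le\|\nu+\gamma_n(\mathbf 1-\mu p_n)\|^2\le\rho_n^2-4\sqrt d\,\gamma_n\rho_n+16d\,\gamma_n^2\rho_n^2\le(\rho_n-\sqrt d\,\gamma_n)^2.$$

Let $\chi_n=-\sqrt d$ if $\|X_{n+1}\|\le\kappa$, and $\chi_n=\sqrt d$ otherwise. Together with (2.7), we have shown that
$$\rho_{n+1}\le\rho_n+\gamma_n\chi_n\qquad\text{if }n\ge n_0,\ \rho_n\ge\rho_*,\ \lambda_n\ge\Lambda.\tag{2.9}$$

*Step 3: excursions are bounded.* The sequences $(\zeta_n)$ and $(\chi_n)$ are i.i.d. and square integrable, with $E\zeta_n\ge1$ and $E\chi_n\le0$. By Lemma 4.2, there is an a.s. finite $M\ge0$ such that, for all $i\le j$,
$$\sum_{i\le k<j}\gamma_k\zeta_k\ge t_j-t_i-M,\qquad\sum_{i\le k<j}\gamma_k\chi_k\le M.$$
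Let $n\ge n_0$ with $\rho_n\ge\rho_*$. Let $i\ge n_0$ be minimal such that $\rho_k\ge\rho_*$ for all $k\in[i,n]$. Then $\rho_i\le\max(\rho_{n_0},\rho_*+\sqrt d\,\gamma_1)$.

By (2.8), $\lambda_k\ge\Lambda$ for each $k\in[i,n]$ with $t_k-t_i\ge\Lambda+M$. We use (2.9) at these indices and (2.7) at the earlier ones, and obtain
$$\rho_n\le\rho_i+\sqrt d\,(\Lambda+M+\gamma_1)+M.\qquad∎$$

*Proof of Theorem 2.1.* Let $j$ be an integer and suppose that $\tau(y)\le j$. Apply (1.1) with $s=j-\tau(y)$ and $s'=s+1$. By (1.2) and Lemma 2.7,
$$\|\nabla l(X+y)\|\le l(X+(j+1)\mathbf 1)-g(j-\|X\|).$$
Also $\mathbf 1\cdot(X+y)-c_0\le l(X+y)\le l(X+j\mathbf 1)$. Hence there is a function $\xi_j$ with $E[\xi_j(X)^2]<\infty$ such that
$$\|H_n\|^2\le\xi_j(X_{n+1})^2(1+V_n)\qquad\text{whenever }\rho_n\le j.$$
Proposition 2.6 gives convergence on $\{\sup_n\rho_n\le j\}$. By Proposition 2.8, the union of these events has probability one. ∎

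### 2.4 Proof of Theorem 2.2

Write $\bar x=(x_2,x_1)$ and $S=\{l^{(0)}\le0\}$. By strict convexity, both partial derivatives of $l^{(0)}$ are positive. Hence
$$S=\Big\{x:\ \tfrac{x_1+x_2}2+\psi(x_2-x_1)\le0\Big\},$$
where $\psi$ is even, strictly convex and $C^1$. The normal vector $\theta(s)=(\frac12-\psi'(s),\frac12+\psi'(s))$ has positive coordinates, which are distinct if $s\neq0$. Set
$$\beta(s)=s\psi'(s)-\psi(s)=\max_{x\in S}\theta(s)\cdot x=\max_{x\in S}\bar\theta(s)\cdot x.$$
The function $\beta$ is even, and nondecreasing on $[0,\infty)$.

Suppose that $\beta\le b$, and let $\alpha=\sup\psi'$. Then $S-b\mathbf 1$ lies in the cone $\{u:\frac{u_1+u_2}2+\alpha|u_2-u_1|\le0\}$. This cone is contained in $\mathcal C$ because $\psi$ is $\alpha$-Lipschitz. Since $(\mathcal A_{\rm cone})$ fails, we conclude that
$$\beta(s)\to\infty\qquad\text{as }|s|\to\infty.\tag{2.10}$$

Call a differentiable loss function *admissible* if it is at least $l^{(0)}$ and equals $l^{(0)}$ on $S$. Recall that $X=0$.

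**Lemma 2.9.** *Fix $n$, $y^0\in\mathbb R^2$, $\Lambda\ge0$, $B>0$ and a vector $\vartheta$ with distinct positive coordinates. For all large $M$ and every admissible loss function, the algorithm started from $y_n=y^0-M\vartheta$, $\lambda_n=\Lambda$ reaches a time $N>n$ with the following properties. Writing $s=y_{N,2}-y_{N,1}$ and $\theta=\theta(s)$, we have $s\neq0$, $\lambda_N>0$ and $\theta\cdot y_N>\beta(s)>B$. Moreover,*
$$\theta\cdot y_k<\theta\cdot y_N\quad(n\le k<N),\qquad\bar\theta\cdot y_k<\theta\cdot y_N\quad(n\le k\le N).$$

*Proof.* Let $\delta=\frac12\min_i\vartheta_i$. For large $M$, the ball of radius $\sqrt M$ around $y_n$ lies in $\{x\le-\delta M\mathbf 1\}$. On this ball the loss function equals $l^{(0)}$ and is at most $-\epsilon$, for some $\epsilon>0$ independent of $M$. By (1.1) and (A3), its gradient there has norm at most $(l^{(0)}(0)-l^{(0)}(x))/(\delta M)=O(1)$. So the multiplier reaches zero by the time $t_k-t_n$ exceeds $\Lambda/\epsilon$, and $y_k$ has then moved by $O(1)$.

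From then on, $\lambda_k=0$ and $y_{k+1}=y_k+\gamma_k\mathbf 1$ up to and including the first index $k$ with $y_k\notin S$. Call this index $N-1$. Then $\lambda_N>0$ and $|s|\ge|\vartheta_2-\vartheta_1|M-O(1)$. For large $M$, (2.10) gives $\beta(s)>B$.

Since $y_N\notin S$, we have $\theta\cdot y_N>\beta(s)$. This proves the inequalities for $k\le N-2$, where $y_k\in S$. The others follow from $y_N=y_{N-1}+\gamma_{N-1}\mathbf 1$ and $(\theta-\bar\theta)\cdot y_N=2s\psi'(s)>0$. ∎

*Proof of Theorem 2.2.* We construct admissible functions $l^{(j)}$ and times $N_1<N_2<\cdots$. We require that the trajectory of $l^{(j-1)}$ satisfy $\lambda_{N_j}>0$ and, for some $\theta_j=\theta(s_j)$ with $s_j\ne0$:

- $c_j:=\theta_j\cdot y_{N_j}>j$ and $\bar\theta_j\cdot y_{N_j}<c_j$;
- the suprema of $\theta_j\cdot x$ and of $\bar\theta_j\cdot x$ over $S\cup\{y_k:k<N_j\}$ are less than $c_j$.

For $j=1$, apply Lemma 2.9 with $y_1=-M(1,2)$, $\lambda_1=0$ and $B=1$.

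Given stage $j$, let $K\ge1$ and $F(u)=((1+Ku)^+)^2$, and set
$$W_j(x)=F(\theta_j\cdot x-c_j)+F(\bar\theta_j\cdot x-c_j),\qquad l^{(j)}=l^{(j-1)}+W_j.$$
For large $K$, $W_j$ vanishes on $S$ and near each $y_k$ with $k<N_j$. Thus $l^{(j)}$ is admissible, and the trajectory is unchanged up to time $N_j$. For large $K$ we also have $W_j(y_{N_j})=1$ and $\nabla W_j(y_{N_j})=2K\theta_j$. Hence
$$y_{N_j+1}=y^0-2K\gamma_{N_j}\lambda_{N_j}\theta_j,$$
where $y^0$ and $\lambda_{N_j+1}$ do not depend on $K$. Taking $K$ large and applying Lemma 2.9 with $B=j+1+\max_{k\le N_j}\|y_k\|$ gives stage $j+1$.

Each $W_j$ is nonnegative, convex, nondecreasing, symmetric and $C^1$, and vanishes on $\{x\le(j-1)\mathbf 1\}$. So the sum $l=l^{(0)}+\sum_jW_j$ is locally finite and has the required properties. Its trajectory agrees with that of $l^{(j-1)}$ up to time $N_j$, and $\|y_{N_j}\|\ge c_j>j$. ∎

### 2.5 Proof of Theorem 2.3

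For the last assertion of the theorem, note that $\gamma_nt_n^{q-1}=O(n^{-\delta})$ for some $\delta>0$, while $\|X_n\|=o(n^\delta)$ a.s. by the Borel–Cantelli lemma.

Replacing $(X,m_n)$ by $(X-m^*,m_n-m^*)$, we may assume that $m^*=0$. Then $x_n-x_n^*=y_n$. Put $\eta_n=1+\|X_{n+1}\|$. Below, $C$ and $C_0$ are deterministic, whereas $O(\cdot)$ and $o(\cdot)$ are understood pathwise.

The moment assumption, Lemma 4.2 and (2.4) give, almost surely,
$$\sum_k\gamma_k^2\eta_k^{2q}<\infty,\qquad\sum_{k<n}\gamma_k\eta_k^q=O(t_n),\qquad\gamma_n\eta_n(\eta_n+t_n)^{q-1}\to0.\tag{2.11}$$
By $(\mathcal A_q)$,
$$|l(x)-l(x')|\le L(1+\|x^+\|+\|x'^+\|)^{q-1}\|x-x'\|.\tag{2.12}$$
By (2.3) with $\mu=0$, we have $u_n:=\|y_n^+\|\le Ct_n$. Using $l(x)\le l(x^+)$, we deduce that
$$\gamma_n\|p_n\|\to0,\qquad\gamma_nl_n^+=o(t_n),\qquad|l_n^*|+\|p_n^*\|\le C\eta_n^q.\tag{2.13}$$

*Step 1. For any sequence $0\le\mu_n=O(t_n)$ and all large $n$,*
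$$2\gamma_n\mu_n\|p_n\|^2\le A_n+C\gamma_n\mu_n\eta_n^{2q}.\tag{2.14}$$

For $s\ge0$, the convexity inequality between $x_n$ and $x_n^*+s\mathbf 1$ gives
$$A_n\ge s\|p_n\|-\big(l(x_n^*+s\mathbf 1)-l_n^*\big)\ge s\big(\|p_n\|-C_0\eta_n^{q-1}-C_0s^{q-1}\big).$$
Take $s=4\gamma_n\mu_n\|p_n\|$, which is $o(t_n)$. Since $\gamma_n\mu_nt_n^{q-2}\to0$, eventually $C_0s^{q-1}\le C_0st_n^{q-2}\le\frac14\|p_n\|$. Then
$$A_n\ge\gamma_n\mu_n\big(3\|p_n\|^2-4C_0\eta_n^{q-1}\|p_n\|\big)\ge\gamma_n\mu_n\big(2\|p_n\|^2-4C_0^2\eta_n^{2q-2}\big).$$

*Step 2. We have $\lambda_n=O(t_n)$.*

Suppose that $n$ is large and $\lambda_n\ge t_n$. By (2.3) with $\mu=t_n$,
$$u_{n+1}^2\le\|y_n^++\gamma_n(\mathbf 1-t_np_n)\|^2\le u_n^2+C\gamma_nt_n-2\gamma_nt_n\,p_n\cdot y_n^++2\gamma_n^2t_n^2\|p_n\|^2.$$
Now $p_n\cdot y_n^+\ge p_n\cdot y_n=A_n+l_n-l_n^*$. Using (2.14) with $\mu_n=t_n$ and dividing by $t_n$, we obtain
$$\frac{u_{n+1}^2}{t_{n+1}}\le\frac{u_n^2}{t_n}-2\gamma_nl_n+C\gamma_n\eta_n^q+Ct_n\gamma_n^2\eta_n^{2q}.$$
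Let $\mathcal E_n=2\lambda_n+u_n^2/t_n$. If in addition $\lambda_{n+1}>0$, the terms in $l_n$ cancel, and
$$\mathcal E_{n+1}\le\mathcal E_n+C\gamma_n\eta_n^q+Ct_n\gamma_n^2\eta_n^{2q}.$$
In the remaining cases, $\lambda_n<t_n$ or $\lambda_{n+1}=0$, we have $\mathcal E_{n+1}=O(t_n)$ by (2.13). Sum the last display from the most recent such index, or from a fixed large index if there is none. By (2.11), $\mathcal E_n=O(t_n)$.

*Step 3. We have $\gamma_nl_n^+\to0$.*

By (2.11) and (2.12), $|l_k-l(y_k)|=o(1/\gamma_k)$. Let $j=j(n)$ be the largest index with $t_n-t_j\ge1$. Then $j\to\infty$ and $t_n-t_j\le1+\gamma_1$.

For $j\le k<n$, (2.3) gives $y_k\ge y_n-(1+\gamma_1)\mathbf 1$, so $l(y_k)\ge l(y_n)-Ct_n^{q-1}$. Since $\gamma_k\ge\gamma_n$ and $t_n^{q-1}=o(1/\gamma_n)$, it follows that $l_k\ge l_n-o(1/\gamma_n)$, uniformly in these $k$. Hence
$$\lambda_n\ge\sum_{j\le k<n}\gamma_kl_k\ge(t_n-t_j)\big(l_n-o(1/\gamma_n)\big).$$
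Thus $l_n^+\le\lambda_n+o(1/\gamma_n)$. The claim follows from Step 2 and (2.2).

*Step 4. Conclusion.*

Write $l_n=B_n+e_n$, where $e_n=l_n^*+p_n^*\cdot y_n$. Then $l_n^2=l_nB_n+l_ne_n\le l_n^+B_n+\frac12l_n^2+\frac12e_n^2$. By Step 3, for large $n$,
$$\gamma_nl_n^2\le2\gamma_nl_n^+B_n+\gamma_ne_n^2\le\lambda^*B_n+C\gamma_n\eta_n^{2q}(1+V_n).$$
By Step 2, we may take $\mu_n=\lambda_n$ in (2.14), which gives
$$2\gamma_n\lambda_n^2\|p_n\|^2\le\lambda_nA_n+C\gamma_n\eta_n^{2q}(1+V_n).$$
Since $\|H_n\|^2\le2d+2\lambda_n^2\|p_n\|^2+l_n^2$, inequality (2.6) eventually holds with $\xi(x)=C(1+\|x\|)^q$. Proposition 2.6 completes the proof. ∎

### 2.6 Proof of Theorem 2.4

The loss function will have a nearly flat part, on which the multiplier accumulates, followed by a steep wall. Each collision with the wall produces a larger overshoot in the other coordinate.

We write $\asymp$ for equality up to positive constant factors. All constants in this subsection are deterministic. Let $\kappa=\gamma/(1-\gamma)$, so that $\gamma_n\asymp t_n^{-\kappa}$ and $q>1+\kappa$. Fix $r>1$ such that
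$$q>r(1+\kappa),\qquad q(r-1)<r.\tag{2.15}$$

**The loss function.** For $u\ge1$, let $T_u(x)=x_1+ru^{r-1}x_2-(r-1)u^r$. By convexity, $T_u(x)\le x_1+(x_2^+)^r$, with equality if $u=x_2$. Define
$$w(x)=\sup_{u\ge1}u^{q-r}T_u(x)^+,\qquad v(x)=\max_{0\le s\le1}(s^rx_1+rsx_2),\qquad\sigma(x)=\log(1+e^{x_1+2x_2}).$$
If $T_u(x)>0$, then $u\le\frac{r+1}{r-1}\|x^+\|$. So $w$ is finite, and the supremum is attained. At a point of differentiability, $\nabla w=0$ if $w=0$. Otherwise, $\nabla w=(u^{q-r},ru^{q-1})$ for a maximizer $u$.

With $\bar x=(x_2,x_1)$ and a small $\varepsilon>0$, set
$$l(x)=(w+\varepsilon v+\sigma)(x)+(w+\varepsilon v+\sigma)(\bar x)-\varepsilon',\qquad\varepsilon'=\tfrac\varepsilon2(r-1)4^{-r/(r-1)}.$$
The functions $w,v,\sigma$ are nonnegative, convex and nondecreasing, and $v,\sigma$ are Lipschitz. The sum $\sigma(x)+\sigma(\bar x)$ is strictly convex and at least $x_1+x_2$. Also $\inf l=-\varepsilon'$. Since $X$ is bounded and has a density, $l$ is a loss function satisfying $(\mathcal A_l)$ and $(\mathcal A_q)$.

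For large $b$, consider
$$U_b=\{x:\ -b^r\le x_1\le-b^r/2,\ \ x_2\le2b\}.$$
Near $U_b$ we have $x_1+x_2^+<0$, so $w(\bar x)=v(\bar x)=0$. On $U_b$, both $\sigma$ terms and their gradients are $O(e^{-b})$. The maximizer defining $v$ is $s=(x_2^+/|x_1|)^{1/(r-1)}=O(1/b)$, with $v=(r-1)sx_2^+$ and $\nabla v=(s^r,rs)$.

We can therefore fix $\varepsilon$ so that, for all large $b$, the function $\tilde l=l-w$ satisfies on $U_b$
$$\tilde l\le1,\qquad\|\nabla\tilde l\|\le\frac1{8b},\qquad\tilde l\le0\ \text{ if }x_2\le0,\qquad\tilde l\ge\varepsilon'\ \text{ if }x_2\ge\frac b4.\tag{2.16}$$

Say that the algorithm is *at scale $b$* at time $n$ if, possibly after exchanging the two coordinates,
$$y_{n,1}=-b^r,\qquad-b^r/5\le y_{n,2}\le0,\qquad\lambda_n\le b,\qquad t_n\le b^r.$$
We show that, for $b$ above a fixed threshold, it is later at a scale $b'\ge2b$. The argument applies to every sample sequence in $[0,1]^2$ along which the gradients exist.

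**Approach to the wall.** Let $N$ be the first $k\ge n$ such that $x_{k,1}+(x_{k,2}^+)^r>0$. Clearly $N>n$. We claim that, for $n\le k\le N$,
$$x_k\in U_b,\qquad y_{k,2}\le b+\gamma_1,\qquad\lambda_k\le b+2(y_{k,2}+1)^+\le4b,\tag{2.17}$$
and that, for $n\le k<N$,
$$\tfrac12\gamma_k\mathbf 1\le y_{k+1}-y_k\le\gamma_k\mathbf 1.\tag{2.18}$$

Property (2.17) holds at $k=n$. Suppose that it holds up to some $k<N$. Then $y_{k,2}\le x_{k,2}\le b$ and $w(x_k)=0$, so $\lambda_k\|p_k\|\le\frac12$ by (2.16). This gives (2.18) and $y_{k+1,2}\le b+\gamma_1$.

If $y_{k,2}<-1$, the multiplier does not increase. Otherwise it increases by at most $\gamma_k\le2(y_{k+1,2}-y_{k,2})$. This gives the bound on $\lambda_{k+1}$. Finally,
$$0\le y_{k+1,1}+b^r\le t_{k+1}-t_n\le2(y_{k+1,2}-y_{n,2})\le\tfrac25b^r+2b+2\gamma_1,$$
so $x_{k+1}\in U_b$. This proves the claim. The last display also shows that $N<\infty$ and $t_N\le2b^r$.

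**Collision.** We have $x_{N,2}>|x_{N,1}|^{1/r}\ge b/2$, so $y_{N,2}\ge b/2-1$. By (2.18), the indices $k\in[n,N)$ with $y_{k,2}\ge b/4$ form a final segment whose steps sum to at least $b/5$. At these indices $l_k\ge\varepsilon'$. Hence
$$\varepsilon'b/5\le\lambda_N\le4b.$$

Taking $u=x_{N,2}$ shows that $w(x_N)>0$. Any maximizer $u$ therefore satisfies $2rbu^{r-1}>b^r/2+(r-1)u^r$, which forces $u\asymp b$. Consequently,
$$p_{N,2}\asymp b^{q-1},\qquad p_{N,1}=O(b^{q-r}),\qquad l_N\le l_{N-1}+p_N\cdot(x_N-x_{N-1})\le Cb^{q-1}.$$

Since $t_N\le2b^r$, we have $\gamma_Nb^q\ge b^{q-r\kappa}/C$, and $q-r\kappa>r$ by (2.15). So $M=-y_{N+1,2}$ satisfies
$$M\asymp\gamma_Nb^q,\qquad b^r=o(M),\qquad M=O(b^q)$$
as $b\to\infty$. The second inequality of (2.15) then gives $M/b=o(M^{1/r})$. It follows that
$$0\le-y_{N+1,1}=O(b^r+Mb^{1-r})=o(M),\qquad t_{N+1}=o(M),\qquad\lambda_{N+1}=O(b+M/b)=o(M^{1/r}).$$
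Thus, at time $N+1$, the algorithm is at scale $b'=M^{1/r}\ge2b$, with the coordinates exchanged.

**Conclusion.** The algorithm starts at a large scale whenever $m_{1,1}$ is large, $0<m_{1,2}<m_{1,1}/5$ and $0<\lambda_1<1$. The successive scales then tend to infinity. Throughout the stage of scale $b$, (2.17) gives $m_{k,1}+m_{k,2}\ge b^r/2-2b$. ∎

## 3 Examples

We return to the two loss functions tested numerically by Kaakaï et al. (2022).

### 3.1 Exponential loss

For $\alpha\ge0$ and $\beta>0$, let
$$l(x)=\frac1{1+\alpha}\Big(\sum_ie^{\beta x_i}+\alpha e^{\beta\sum_ix_i}\Big)-\frac{\alpha+d}{\alpha+1}.$$
Every $x\in S$ satisfies $x\le\beta^{-1}\log(\alpha+d)\,\mathbf 1$, so $(\mathcal A_{\rm cone})$ holds. Assumption $(\mathcal A_l)$ holds if $X$ has all exponential moments, for instance if it is Gaussian. By Theorem 2.1, algorithm (2.1) then converges for every risk aversion, systemic weight, step sequence and starting point.

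More generally, $S$ is bounded above for $l(x)=\alpha\varphi(\sum x_k)+(1-\alpha)\sum\varphi(x_k)$ whenever $0\le\alpha<1$ and the univariate loss function $\varphi$ is bounded below. This allows $\varphi$ to grow like any tower of exponentials.

### 3.2 Quadratic loss

For $d\ge2$ and $0\le\alpha\le1$, let
$$l(x)=\sum_ix_i+\frac12\sum_i(x_i^+)^2+\alpha\sum_{i<j}x_i^+x_j^+.$$
Here $\mathcal C=-\mathbb R_+^d$ and $S$ is not bounded above, so $(\mathcal A_{\rm cone})$ fails. However, $(\mathcal A_q)$ holds with $q=2$, and $2(1-\gamma)<1$ is exactly the condition $\sum\gamma_n^2<\infty$.

Theorem 2.3 therefore gives convergence for all $c>0$ and $\gamma\in(\frac12,1]$, provided that $X$ satisfies $(\mathcal A_l)$ and has moments of all orders. This includes nondegenerate Gaussian vectors. If $X$ is bounded, (2.2) shows that every step sequence is allowed. By Theorem 2.4, $q=2$ is the largest exponent for which $(\mathcal A_q)$ guarantees convergence for all $\gamma\in(\frac12,1]$.

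## 4 Appendix

**Theorem 4.1** (Robbins and Siegmund, 1971). *Let $U_n,a_n,b_n,c_n$ be nonnegative, finite and $\mathcal F_n$-measurable, with*
$$E[U_{n+1}\mid\mathcal F_n]\le(1+a_n)U_n+b_n-c_n.$$
*Almost surely on $\{\sum a_n<\infty,\ \sum b_n<\infty\}$, $U_n$ has a finite limit and $\sum c_n<\infty$.*

**Lemma 4.2** (Hall and Heyde, 1980, Theorem 2.17, after localization). *Let $\Delta_n$ be $\mathcal F_{n+1}$-measurable, with $E[\|\Delta_n\|^2\mid\mathcal F_n]<\infty$ and $E[\Delta_n\mid\mathcal F_n]=0$. Then $\sum\Delta_n$ converges almost surely on $\{\sum E[\|\Delta_n\|^2\mid\mathcal F_n]<\infty\}$.*
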